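# Gram Iteration Is Optimal in High Dimension among Deterministic Methods with Inexact Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Gram iteration turns $t$ matrix products into a deterministic upper bound on the spectral norm of a $p\times p$ matrix. The bound is too large by a factor of at most $p^{1/2^{t+1}}$. We ask whether the same products can be put to better use. We consider all deterministic adaptive methods that multiply linear combinations of stored matrices and read their Frobenius inner products, together with a small fraction of their entries. Each product carries a worst-case relative error $u$ in spectral norm, and all other operations are exact.

We prove that when $\log p\gg t\log(t/u)$, no such method guarantees a factor better than $p^{(1-o(1))/2^{t+1}}$. In this regime, for a target error $\varepsilon\ge 10u$, at most one product of Gram iteration can be saved. When $p$ is only a sufficiently large power of $1/u$, at most an arbitrarily small fraction of the products can be saved. Arguments based on polynomial degree give only the rate $4^{-t}$, which is attained by checking a given guess. Exact products and randomized methods are not covered.

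## 1. Introduction

Lipschitz-based robustness certificates need upper bounds on the spectral norms of the layers of a network. Delattre et al. (2023) obtain such bounds by *Gram iteration*: replace $G$ by $G^*G$ a few times, take the Frobenius norm, and extract the corresponding root. The method is deterministic, it never underestimates, and nearly all its work consists of matrix products. It is now used in verified certifiers (Tobler et al., 2025; Murray, 2026).

For a fixed matrix with a simple top singular value, Gram iteration converges superlinearly. A guarantee for all $p\times p$ matrices is weaker. Each product only halves the worst-case error, so relative error $\varepsilon$ costs about $\log_2(\log p/\varepsilon)$ products.

There is a good reason to expect an improvement. Gram iteration evaluates a monomial of degree $2^t$, and a Chebyshev polynomial of the same degree is quadratically more sensitive near the end of its interval. This is why the Lanczos method beats power iteration, and it suggests that half of the products should suffice. However, the end of the interval must be placed at the unknown norm.

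In this paper we show that a deterministic method cannot locate the norm fast enough to benefit from this or any other acceleration, provided that products have worst-case relative error $u$ and that $p$ is large compared with $1/u$. When $\log p\gg t\log(t/u)$, our lower bound matches Gram iteration in both its rate and its leading constant. It holds for methods with unlimited memory, arbitrary adaptive coefficients and many matrix–vector products. It also separates two tasks: in this model, finding a bound can take almost twice as many products as checking one.

**Table 1.** Worst-case logarithmic error after $t$ products of precision $u$. Here $\beta=\log(240t/u)$.

| Result | Task | Error | Restriction |
|---|---|---|---|
| Gram iteration (Proposition 1) | find a bound | $\le 2^{-(t+1)}\log p+O(u)$ | none |
| Chebyshev doubling (Proposition 2) | check a guess | $O(4^{-t}\log^2(4p)+u)$ | the guess is supplied |
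| Moment matching (folklore) | find a bound | $\Omega(4^{-t})$ | inner products only, $p\ge 2^{t+1}+2$ |
| **Theorem 1** | find a bound | $\ge 2^{-(t+1)}(\log p-10t\beta)$ | deterministic, limited measurements, $\log p\ge14t\beta$ |

## 2. Related Work

Repeated squaring is a classical way to estimate a dominant eigenvalue (Friedland, 1991). Delattre et al. (2023) use it as a differentiable upper bound and apply it to the Fourier blocks of a circular convolution. Delattre et al. (2024) extend it to other matrix norms and to zero padding. Murray (2026) proves that a floating-point version with tracked errors remains an upper bound. These are the closest works to ours. They analyse one iteration, whereas we bound every method in a class that contains it.

With random starting vectors, power iteration and the Lanczos method have gap-free guarantees (Kuczyński & Woźniakowski, 1992). Random probes also give upper bounds that hold with high probability (Naumov et al., 2025). Lower bounds are known for matrix–vector queries (Simchowitz et al., 2017) and for deterministic entry queries (Bhattacharjee et al., 2023). These query models do not allow matrix–matrix products.

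The usual lower bound for products goes through degree. After $t$ products, the inner products of stored matrices are traces of polynomials of degree at most $2^{t+1}$. For $N=2^{t+1}+2$, the two spectra
$$\{\cos(2\pi j/N)\}_{0\le j<N}\qquad\text{and}\qquad\{\cos((2j+1)\pi/N)\}_{0\le j<N}$$
give the same values for all these traces. Their norms are $1$ and $\cos(\pi/N)$, which forces an error $\Omega(4^{-t})$. Matching traces of powers is a standard technique; see Musco et al. (2026) for a recent use. We know of no earlier lower bound for this problem with a rate slower than $4^{-t}$.

Our proof does not use degree. It is a resisting-oracle argument in the sense of Nemirovski & Yudin (1983). It also borrows Auerbach's bases of maximal determinant and the extreme-point argument of Pataki (1998).

## 3. Background on Product Methods

In this section we define the class of methods and place Gram iteration in it. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\sigma_1(G)=\|G\|_2$, and $\log$ is the natural logarithm.

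**Definition 1 (Product method).** Fix a precision $u\in(0,1/2]$. On input $G\in\mathbb F^{p\times p}$, the *memory* is initially the linear span of $I$, $G$ and $G^*$. The method refers to matrices in memory by their coefficients. At all times it knows $\operatorname{tr}(A^*B)$ for all $A,B$ in memory. It can perform two operations.

- **Product.** It chooses $A,B$ in memory. A matrix $Z$ satisfying
$$\|Z-AB\|_2\le u\,\|A\|_2\|B\|_2\tag{1}$$
is added to the span, together with $Z^*$.
- **Measurement.** It chooses $A$ in memory and any $M\in\mathbb F^{p\times p}$, and learns $\operatorname{tr}(MA)$.

Each choice, and the final output $\hat\sigma$, is an arbitrary function of the values learned so far. A *$(t,m)$-method* makes at most $t$ products and $m$ measurements. It has *ratio* $R$ if
$$\sigma_1(G)\le\hat\sigma\le R\,\sigma_1(G)$$
for every input and for all errors allowed by (1).

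Inequality (1) is the usual normwise guarantee for a multiplication routine (Demmel et al., 2007). Linear combinations, inner products and scalar computations are exact and free. One entry costs one measurement, and one matrix–vector product costs $p$ measurements. An estimator with two-sided relative error becomes an upper bound after rescaling, so it is covered as well.

**Proposition 1 (after Delattre et al., 2023).** Let $Z_0=G$, and let $Z_k$ be the computed product of $Z_{k-1}^*$ and $Z_{k-1}$. The output $\|Z_t\|_F^{2^{-t}}/(1-u)$ defines a $(t,0)$-method with ratio $R$ given by
$$\log R=\frac{\log p}{2^{t+1}}+\log\frac{1+u}{1-u}.\tag{2}$$

## 4. Lower Bound on the Number of Products

### 4.1. Optimality of Gram iteration

We now state the lower bound. All proofs are in the appendices.

**Theorem 1 (Main result).** Let $t\ge1$, $\beta=\log(240t/u)$ and $m\le\big(up/(600t)\big)^2$. Suppose that a $(t,m)$-method has ratio $R$, even if only on real symmetric inputs.

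- If $\log p\ge14t\beta$, then
$$\log R\ge\frac{\log p-10t\beta}{2^{t+1}}.\tag{3}$$
- More generally, let $L\ge1$ be an integer and put $w=\frac12\log p-(L+3)\beta-t\log4$. If $w\ge(L+1)\beta$, then
$$\log R\ge w\,2^{-t}\,(5L)^{-\lfloor(t-1)/L\rfloor}.\tag{4}$$

Bound (3) matches the first term of (2) when $\log p\gg t\beta$. Bound (4) gives up a little in the rate and applies in much smaller dimension. In terms of the number of products, they read as follows.

**Corollary 1.** Let $\varepsilon\in(0,1/2]$, $u\le\varepsilon/10$, $p\ge3$ and $T=\log_2(\log p/\varepsilon)$. Gram iteration reaches ratio $e^\varepsilon$ with $t_{\rm Gram}=\lceil T-\frac12\rceil$ products. Consider any $(t,m)$-method with ratio $e^\varepsilon$, where $t\ge1$ and $m\le\big(up/(600T)\big)^2$.

- If $\log p\ge40\,T\log(240T/u)$, then $t\ge t_{\rm Gram}-1$.
- For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ such that $p\ge u^{-C}$ implies $t\ge(1-\delta)T$.

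The proof builds an adversary that keeps an interval of possible values of $\log\sigma_1(G)$. It tracks how much the logarithmic norms of the stored matrices vary over this interval. A product at most doubles the variation, and the adversary responds by keeping the better half of the interval.

The danger is cancellation. A combination of stored matrices may be far more sensitive to $\sigma_1(G)$ than any of its terms, as happens for Chebyshev polynomials. The error in (1) limits the depth of each new cancellation, so it adds at most $\beta$ to the variation. As long as the variation stays somewhat below $\frac12\log p$, a few large eigenvalues can be hidden under many small ones. The inner products then reveal nothing about the position of the norm within the interval.

### 4.2. Checking a bound is cheaper than finding it

Inexact products do not by themselves prevent acceleration. The following statement is the classical doubling formula for Chebyshev polynomials, with a margin for errors.

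**Proposition 2.** Given $\lambda>0$, a test with $t$ products and no measurements accepts whenever $\sigma_1(G)\le\lambda$, and rejects whenever
$$\sigma_1(G)>\lambda\,\frac{1+2u}{1-u}\,\cosh\frac{\log(4p)}{2^{t+1}}.$$

Since $\log\cosh a\le a^2/2$, a guess can be checked to tolerance $e^\varepsilon$ with $\log_2\log p+\frac12\log_2(1/\varepsilon)+O(1)$ products when $u\le\varepsilon/10$.

Take $u=\varepsilon/10$ and $p=\lceil u^{-C(\delta)}\rceil$, and let $\varepsilon\to0$. Checking then costs at most $(\frac12+o(1))\log_2(1/\varepsilon)$ products, while finding costs at least $(1-\delta)\log_2(1/\varepsilon)$. In particular, no matrix fixed in advance can prove Theorem 1, since a method could be tuned to its norm.

### 4.3. Spectral norm of convolutional layers

Algorithm 3 of Delattre et al. (2023) runs Gram iteration on each Fourier block of the filter and returns the largest result. For a $1\times1$ filter with $p$ input and $p$ output channels, every block equals the real $p\times p$ weight matrix.

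The hard inputs of Theorem 1 are real, even when $\mathbb F=\mathbb C$. Hence, if Gram iteration is replaced by any other product method run separately on each block, the resulting Lipschitz bound still obeys Theorem 1 and Corollary 1, with $p$ the number of channels. This statement does not cover methods that pass information between blocks.

## 5. Conclusion

We have shown that, in high dimension and with worst-case inexact products, Gram iteration is optimal up to one product among deterministic product methods. The quadratic gain of Chebyshev polynomials is available for checking a norm but not for finding it.

The result has three limits. First, the errors are adversarial within (1), and the dimension thresholds are far above current layer widths. Second, the theorem counts full matrix products rather than arithmetic operations, and it excludes factorizations such as the SVD. Third, it excludes random probes and nonlinear readings such as $\|A\|_\infty$. We leave open whether the rate $2^{-t}$ remains optimal for deterministic methods in high dimension when products are exact, or have precision $u\le p^{-1/2}$.

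## A. Proof of Theorem 1

We prove (4) first. Put
$$\eta=\frac u{40},\qquad d=2t+1,\qquad H=w+(L+1)\beta,\qquad\gamma=\frac{\eta}{3d\,2^d}.$$
Then $\eta\le1/80$ and $e^\beta\ge2d/\eta\ge6/\eta$. The hypothesis on $w$ gives $p\ge e^{12\beta}$.

### A.1. Describing a run

Let $f=\dim_{\mathbb R}\mathbb F$ and $E_k=\mathbb R\times\mathbb F^k$. Its points are written $z=(z_0,\dots,z_k)$, and its real dimension is $d_k=1+fk\le d$. A *form* on $E_k$ is a real-linear map $X:E_k\to\mathbb F$. We also regard it as a form on each later space.

The adversary will eventually choose traceless matrices $W_0,\dots,W_t$ with $W_k^\top=W_k$, where $W_0=G$ is real. For a form $X$, let $X(W)$ be the matrix obtained by applying $X$ entrywise to this tuple. Since $W_k^*=\overline{W_k}$, the matrices $X(W)$ are exactly the linear combinations of the $W_k$ and their adjoints.

Before the $k$-th product, every matrix in memory will be written as $\alpha I+X(W)$, with $X$ a form on $E_{k-1}$. Suppose that the method requests the product of
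$$A=\alpha I+X_k(W)\qquad\text{and}\qquad B=\alpha'I+Y_k(W).$$
The adversary declares the result to be $Z_k=\alpha\alpha'I+\alpha Y_k(W)+\alpha'X_k(W)+W_k$. This preserves the description of the memory, and
$$Z_k-AB=W_k-X_k(W)Y_k(W).\tag{5}$$
The scalars and forms are determined by the method's coefficients, without knowledge of $W$.

If $X_k=0$ or $Y_k=0$, we omit $W_k$. The product is then exact and adds nothing to the memory, so we do not count it. If fewer than $t$ products remain, we append products $G\cdot G$, which do not change the output. We may therefore assume that there are exactly $t$ products and that all $X_k,Y_k$ are nonzero.

### A.2. Scalar trajectories

For $s\in\mathbb R$, we define sets $P_k(s)\subset E_k$ and write $\|X\|_s=\max_{z\in P_k(s)}|X(z)|$ for a form $X$ on $E_k$. Start with $P_0(s)=[-e^s,e^s]$. Then put $\nu_k(s)=\|X_k\|_s\|Y_k\|_s$ and
$$P_k(s)=\big\{(z,z_k):z\in P_{k-1}(s),\ |z_k-X_k(z)Y_k(z)|\le\eta\,\nu_k(s)\big\}.\tag{6}$$

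By induction, $P_k(s)$ is compact, contains $0$, has nonempty interior and increases with $s$. It projects onto $P_{k-1}(s)$. Thus $\|\cdot\|_s$ is a norm, it is nondecreasing in $s$, and it does not change when a form is regarded on a later space. Note also that $|z_k|\le(1+\eta)\nu_k(s)$ on $P_k(s)$.

Let $\Omega_k(s)>0$ be the largest absolute determinant of $d_k$ points of $P_k(s)$, taken in the standard real coordinates. For an interval $J=[a,b]$, define
$$g_k(J)=\log\frac{\nu_k(b)}{\nu_k(a)},\qquad h_k(J)=\log\max_{X\ne0}\frac{\|X\|_b}{\|X\|_a},\qquad v_k(J)=\log\frac{\Omega_k(b)}{\Omega_k(a)},$$
where $X$ ranges over the forms on $E_k$. All three quantities are nonnegative and do not increase when $J$ shrinks. Moreover, $g_k$ and $v_k$ are additive when $J$ is subdivided.

**Lemma 1.** On every interval, the following hold (with $k\ge1$ in the first three).

1. $g_k\le2h_{k-1}$.
2. $h_k\le\max(h_{k-1},g_k)+\beta$.
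3. $v_k\le v_{k-1}+2(g_k+\beta)$.
4. $h_k\le v_k+\beta$.

*Proof.* Item 1 follows from the definition of $\nu_k$.

For item 2, write a form on $E_k$ as $F(z,z_k)=X(z)+\varphi(z_k)$. Let $|\varphi|=\max_{|\zeta|=1}|\varphi(\zeta)|$ and
$$\mu_s=\max\big(\|X\|_s,\ |\varphi|\,\nu_k(s)\big).$$
The bound on $|z_k|$ gives $\|F\|_s\le3\mu_s$. Evaluating $F$ at the points $(0,\eta\nu_k(s)\zeta)$ gives $\eta|\varphi|\nu_k(s)\le\|F\|_s$. Evaluating it at the points $(z,X_k(z)Y_k(z))$ then gives
$$\|X\|_s\le\|F\|_s+|\varphi|\nu_k(s)\le\frac2\eta\|F\|_s.$$
Hence $\frac\eta2\mu_s\le\|F\|_s\le3\mu_s$. Since $\mu_b\le e^{\max(h_{k-1},g_k)}\mu_a$ and $6/\eta\le e^\beta$, item 2 follows.

For item 3, Laplace expansion along the last $f$ coordinates gives $\Omega_k\le(2d\nu_k)^f\Omega_{k-1}$. In the other direction, lift a maximizing family of $P_{k-1}(s)$ to $P_k(s)$. Add the point $(0,\eta\nu_k)$, and also $(0,i\eta\nu_k)$ if $f=2$. The resulting determinant is block triangular, so $\Omega_k\ge(\eta\nu_k)^f\Omega_{k-1}$. Now use the upper bound at $b$, the lower bound at $a$, and $2d/\eta\le e^\beta$.

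For item 4, take $d_k$ points of $P_k(a)$ that attain $\Omega_k(a)$. By Cramer's rule, each point of $P_k(b)$ is a real combination of them with coefficients of modulus at most $e^{v_k}$. Thus $\|X\|_b\le d\,e^{v_k}\|X\|_a$, and $d\le e^\beta$. ∎

### A.3. The adversary

The adversary maintains nested intervals $J_k=[a_k,b_k]$ and builds a system of coordinates along the way.

List the real coordinates of $E_t$ as $x_1,\dots,x_{d_t}$, with those of $z_0$ first, then those of $z_1$, and so on. Suppose that $x_j$ belongs to $z_{k(j)}$, and write $\|\cdot\|_{(j)}=\|\cdot\|_{a_{k(j)}}$. Subtract from $x_j$ a best approximation, in this norm, by real combinations of $x_1,\dots,x_{j-1}$. Let $y_j$ be the residual, scaled so that $\|y_j\|_{(j)}=1$. It can be fixed as soon as $J_{k(j)}$ is known.

Every form on $E_k$ has a unique expansion $X=\sum_{j\le d_k}c_jy_j$ with $c_j\in\mathbb F$. Put $\langle X,X'\rangle=\sum_j\overline{c_j}c'_j$. For $A=\alpha I+X(W)$ and $B=\alpha'I+X'(W)$, the adversary answers
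$$\operatorname{tr}(A^*B)=p\big(\overline\alpha\alpha'+\gamma^2\langle X,X'\rangle\big),\qquad\operatorname{tr}(MA)=\alpha\operatorname{tr}M.\tag{7}$$
Later steps do not change these answers.

**Algorithm 1: Adversary$(t,L,w)$**

1. Set $J_0\gets[0,w]$ and fix $y_1$.
2. For $k=1,\dots,t$:
   - Answer by (7) until the $k$-th product is requested.
   - Set $J_k\gets$ a half of $J_{k-1}$ on which $g_k$ is smallest.
   - If $L$ divides $k$ and $k<t$, cut $J_k$ into $5L$ equal parts and keep one on which $v_k$ is smallest.
   - Fix the coordinates $y_j$ that belong to $z_k$.
3. Answer by (7) until the method stops.

The final interval has length
$$b_t-a_t=w\,2^{-t}(5L)^{-\lfloor(t-1)/L\rfloor}.\tag{8}$$

**Lemma 2.** For $0\le k\le t$, we have $h_k(J_k)\le H$.

*Proof.* We show at the same time that $v_{k_0}(J_{k_0})\le w$ whenever $k_0<t$ is a multiple of $L$. This holds for $k_0=0$, since $\Omega_0(s)=e^s$. Assume that it holds at $k_0$. Item 4 of Lemma 1 gives $h_{k_0}(J_{k_0})\le w+\beta$.

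Let $k=k_0+i\le t$ with $1\le i\le L$, and let $J'_k$ be the half chosen at step $k$. Items 1 and 2 and induction on $i$ give
$$g_k(J'_k)\le h_{k-1}(J_{k-1})\le w+i\beta,\qquad h_k(J'_k)\le w+(i+1)\beta\le H.$$
Since $(L+1)\beta\le w$, item 3 gives $v_k(J'_k)\le v_{k-1}(J_{k-1})+4w$. For $i=L$, we therefore have $v_k(J'_k)\le(4L+1)w\le5Lw$. If $k<t$, the subdivision into $5L$ parts restores $v_k(J_k)\le w$. ∎

From now on, we identify $E_t$ with $\mathbb R^{d_t}$ through the coordinates $y_j$, and write $|z|$ for the corresponding Euclidean norm.

**Lemma 3.** Let $s\in J_t$.

1. Every $z\in P_t(s)$ satisfies $|z|\le\sqrt d\,e^H$.
2. Every form $X$ and every $z\in E_t$ satisfy $|X(z)|\le2^d\,|z|\,\|X\|_s$.

*Proof.* Lemma 2 gives $\|y_j\|_s\le\|y_j\|_{b_{k(j)}}\le e^H$, which proves item 1.

For item 2, first take a real-valued form $F=\sum_jc_jy_j$, with partial sums $F_j$. In the norm $\|\cdot\|_{(j)}$, the form $y_j$ is at distance $1$ from the real span of its predecessors. Hence $|c_j|\le\|F_j\|_{(j)}$. These norms increase with $j$ and are at most $\|\cdot\|_s$, so
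$$\|F_{j-1}\|_{(j-1)}\le\|F_{j-1}\|_{(j)}\le\|F_j\|_{(j)}+|c_j|\le2\|F_j\|_{(j)}.$$
It follows that $|c_j|\le2^{d_t-j}\|F\|_s$, and so $|F(z)|\le2^d|z|\,\|F\|_s$. For a general form $X$, apply this to $F=\operatorname{Re}(\zeta X)$, where $|\zeta|=1$ and $\zeta X(z)=|X(z)|$. ∎

### A.4. Realizing the answers

It remains to produce actual matrices. Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices, with the Frobenius inner product.

**Lemma 4.** Every subspace of $\mathcal S$ of codimension at most $p^2/8$ contains a matrix $S$ with $\|S\|_F=1$ and $\|S\|_2\le\sqrt{2/p}$.

*Proof.* Maximize $\|S\|_F$ over the matrices of the subspace with $\|S\|_2\le1$. Let $r$ be the number of eigenvalues of a maximizer that lie in $(-1,1)$. The symmetric matrices supported on the corresponding eigenspaces form a space of dimension $r(r+1)/2$.

If this dimension exceeded $p^2/8$, that space would contain a nonzero element $S'$ of the subspace. Both $S\pm\theta S'$ would be feasible for small $\theta>0$, and one of them would have a larger Frobenius norm. Thus $r\le p/2$ and $\|S\|_F^2\ge p/2$. Normalizing $S$ finishes the proof. ∎

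**Lemma 5.** Let $s\in J_t$ and $\tau\in\{1-\eta,1+\eta\}$. There are matrices $W_0,\dots,W_t$ as in Section A.1 such that all answers (7) are correct, all products satisfy (1), and
$$\big|\,\|W_0\|_2-\tau e^s\big|\le\eta e^s.$$

*Proof.* **Step 1: directions that the measurements barely see.** Let $\mathcal M\subset\mathcal S$ be spanned by $I$ and by the symmetric parts of $\operatorname{Re}M$ and $\operatorname{Im}M$, for all measurement matrices $M$ of the run. Then $\dim\mathcal M\le2m+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$.

For a uniform unit vector $\xi\in\mathbb R^p$ and $S\in\mathcal S$,
$$\mathbb E(\xi^\top S\xi)^2=\frac{2\|S\|_F^2+(\operatorname{tr}S)^2}{p(p+2)}.$$
Sum this over an orthonormal basis of $\mathcal M$. The squared traces add up to $\|I\|_F^2=p$, so
$$\mathbb E\|\Pi(\xi\xi^\top)\|_F^2\le\frac{4m}{p^2}+\frac1p\le(0.9\,e^{-\beta})^2.$$
Here we used $m\le0.16\,p^2e^{-2\beta}$ and $p\ge e^{12\beta}$.

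By averaging over random frames, there are orthonormal vectors $\xi_1,\dots,\xi_d$ such that the matrices $Q_i=\Pi(\xi_i\xi_i^\top)$ satisfy
$$\tau\sum_i\|Q_i\|_2\le0.9\,\tau d\,e^{-\beta}\le\eta/2.$$
Put $N_i=\tau(\xi_i\xi_i^\top-Q_i)\in\mathcal M^\perp$.

**Step 2: the large eigenvalues.** Choose $z^{(1)},\dots,z^{(d)}\in P_t(s)$ so that each of the $d$ forms $z_0,X_1,Y_1,\dots,X_t,Y_t$ attains its norm $\|\cdot\|_s$ at one of these points. In the coordinates $y_j$, define the positive semidefinite matrix
$$\Gamma=\sum_{i,i'}\operatorname{tr}(N_iN_{i'})\,z^{(i)}z^{(i')\top}.$$
The matrices $N_i/\tau$ are orthogonal projections of an orthonormal family. For a unit vector $c$, Lemma 3 therefore gives
$$c^\top\Gamma c=\Big\|\sum_i(c^\top z^{(i)})N_i\Big\|_F^2\le\tau^2\sum_i|z^{(i)}|^2\le\tau^2d^2e^{2H}.$$
By the definition of $w$,
$$e^H=\sqrt p\,e^{-2\beta}4^{-t}\le\frac{\eta^2\sqrt p}{2d^2\,2^d}.$$
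Hence $\tau d\,e^H\le\frac32\tau\eta\,\gamma\sqrt p\le\gamma\sqrt p$, and $0\preceq\Gamma\preceq\gamma^2pI$. The spectral theorem now gives vectors $q_1,\dots,q_{d_t}\in E_t$ with
$$\Gamma+\sum_lq_lq_l^\top=\gamma^2pI,\qquad|q_l|\le\gamma\sqrt p.\tag{9}$$

**Step 3: the small eigenvalues.** Since $2m+1+2d\le p^2/8$, we can apply Lemma 4 repeatedly. It gives orthonormal matrices $S_1,\dots,S_{d_t}\in\mathcal S$ that are orthogonal to $\mathcal M$ and to all $N_i$, with $\|S_l\|_2\le\sqrt{2/p}$. Define the tuple $W$ by requiring, for every form $X$,
$$X(W)=\sum_iX(z^{(i)})\,N_i+\sum_lX(q_l)\,S_l.$$

Taking for $X$ the form $z_k$ gives $W_k$. It is symmetric, and $W_0$ is real. The real and imaginary parts of $X(W)$ lie in $\mathcal M^\perp$, so its trace and all its measurements vanish. By (9),
$$\operatorname{tr}\big(y_j(W)\,y_{j'}(W)\big)=\gamma^2p\,\delta_{jj'}.$$
Thus every answer (7) is exactly correct.

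**Step 4: the errors.** For a form $X$, put $\Lambda_X=\sum_iX(z^{(i)})\,\xi_i\xi_i^\top$. Then $\|\Lambda_X\|_2\le\|X\|_s$, with equality for the $d$ forms of Step 2. By Step 1 and Lemma 3,
$$\|X(W)-\tau\Lambda_X\|_2\le\Big(\frac\eta2+d\,2^d\gamma\sqrt2\Big)\|X\|_s\le\eta\|X\|_s.$$
For $X=z_0$, this proves the claim about $\|W_0\|_2$. For every $X$, it also gives
$$\|X(W)-\Lambda_X\|_2\le2\eta\|X\|_s.\tag{10}$$

Fix $k\ge1$ and write $\nu=\nu_k(s)$. Definition (6) gives $\|\Lambda_{z_k}-\Lambda_{X_k}\Lambda_{Y_k}\|_2\le\eta\nu$. Combining this with (10),
$$\|W_k-X_k(W)Y_k(W)\|_2\le\big(2\eta(1+\eta)+\eta+4\eta+4\eta^2\big)\nu\le8\eta\nu.$$

Let $A=\alpha I+X_k(W)$ and $B$ be the factors of the $k$-th product. Since $X_k(W)$ is traceless, $|\alpha|=|\operatorname{tr}A|/p\le\|A\|_2$. Hence
$$2\|A\|_2\ge\|X_k(W)\|_2\ge(1-2\eta)\|X_k\|_s,$$
and the same holds for $B$ and $Y_k$. Therefore
$$u\|A\|_2\|B\|_2\ge10\eta(1-2\eta)^2\nu\ge8\eta\nu.$$
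By (5), the product satisfies (1). ∎

### A.5. End of the proof

Apply Lemma 5 with $(s,\tau)=(a_t,1-\eta)$ and with $(s,\tau)=(b_t,1+\eta)$. We obtain real symmetric inputs $G_-$ and $G_+$ with
$$\sigma_1(G_-)\le e^{a_t},\qquad\sigma_1(G_+)\ge e^{b_t}.$$
Each has an admissible run in which the method receives exactly the adversary's answers. The method is deterministic, so it returns the same value $\hat\sigma$ in both runs. Thus $e^{b_t}\le\hat\sigma\le Re^{a_t}$, and (8) gives (4).

For (3), take $L=t$. Since $(t+3)\beta+t\log4\le5t\beta$, we have $w\ge\frac12\log p-5t\beta$. If $\log p\ge14t\beta$, this is at least $2t\beta\ge(L+1)\beta$. So (4) applies, and its last factor equals $1$. ∎

## B. Remaining Proofs

### B.1. Proof of Proposition 1

By (1),
$$(1-u)\|Z_{k-1}\|_2^2\le\|Z_k\|_2\le(1+u)\|Z_{k-1}\|_2^2.$$
Iterating gives $(1-u)\sigma_1(G)\le\|Z_t\|_2^{2^{-t}}\le(1+u)\sigma_1(G)$. We conclude with $\|Z_t\|_2\le\|Z_t\|_F\le\sqrt p\,\|Z_t\|_2$. ∎

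### B.2. Proof of Corollary 1

For $t=t_{\rm Gram}$, the two terms of (2) are at most $\varepsilon/\sqrt2$ and $\varepsilon/4$. So Gram iteration has ratio $e^\varepsilon$.

Both lower bounds are immediate if $t>T$. Assume that $t\le T$. The bound on $m$ in Theorem 1 then holds.

In the first case, $10t\beta\le\frac14\log p$, and (3) gives $\varepsilon\ge\frac34\,2^{-(t+1)}\log p$. Hence $t\ge T-1-\log_2\frac43>T-\frac32$. Since $t$ is an integer, $t\ge t_{\rm Gram}-1$.

In the second case, fix $L$ with $\log_2(5L)\le\delta L/2$. If $p\ge u^{-C}$, then $p\ge2^C$ and
$$\log(1/\varepsilon)\le\log(1/u)\le(\log p)/C.$$
As $C\to\infty$, it follows that $T/\log p\to0$, $\beta/\log p\to0$ and $T\to\infty$, uniformly in the other parameters. For $C$ large enough, we thus have $w\ge\frac14\log p\ge(L+1)\beta$ and $T\ge4/\delta$. Then (4) gives $\varepsilon\ge\frac14\,2^{-(1+\delta/2)t}\log p$, so
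$$t\ge\frac{T-2}{1+\delta/2}\ge(1-\delta)T.\qquad∎$$

### B.3. Proof of Proposition 2

Put $A_0=G/\lambda$. Let $Z_{k+1}$ be the computed product of $A_k^*$ and $A_k$, and set
$$A_{k+1}=\frac{2Z_{k+1}-I}{1+2u}.$$
The test accepts if and only if $\|A_t\|_F\le\sqrt p$. Write $r_k=\|A_k\|_2$.

If $r_k\le1$, then $\|2A_k^*A_k-I\|_2\le1$, and (1) gives $r_{k+1}\le1$. So the test accepts whenever $\sigma_1(G)\le\lambda$.

For the other direction, let $\kappa=(1-u)/(1+2u)<1$. By (1), $r_{k+1}\ge2\kappa r_k^2-1$, and hence $\kappa r_{k+1}\ge2(\kappa r_k)^2-1$. Let $a=2^{-(t+1)}\log(4p)$. If $\kappa r_0>\cosh a$, the doubling formula for $\cosh$ gives
$$\|A_t\|_F\ge\kappa r_t>\cosh(2^ta)\ge\sqrt p,$$
and the test rejects. ∎
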